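# Fewer Dimensions, Tighter Regret: Near-Optimal Tree Search for Task-Aware Expert Merging

Claude

*Autonomous unpublished manuscript*

***Abstract*—** An online Mixture of Experts (MoE) router must merge at most $B$ of $K$ experts for a changing mixture of $V$ tasks. Han et al. study this problem under local smoothness, a near-optimality dimension $d$, and a bounded neural tangent kernel (NTK) norm. Their regret bound over $T$ slots is $O(\tilde d\sqrt T\log T)+T$, where $\tilde d$ is an effective dimension. We give a router whose regret under these three conditions is $\tilde O(T^{(D+1)/(D+2)})$, for an explicit
$$D\le d+\min\{(V-1)/2,\ 2\}.$$
The bound holds for every kernel and involves no effective dimension, and the router does not need to know $d$. For $d=0$ the exponent is at most $3/4$, whereas existing kernel and zooming exponents tend to $1$ as $B$ and $V$ grow. For the ReLU NTK with quadratic local smoothness, we prove a matching lower bound for all $K\ge B\ge2$, all $V$, and all $d\in\{0,\frac12,\dots,\frac{B-1}2\}$.

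## I. Introduction

Expert merging replaces the experts of an MoE layer by one weighted average of their parameters. The best weights depend on the current task mixture and must be learned during inference. Han et al. [1] model this as a bandit problem and propose `Tanbr`, which runs NeuralUCB [2] on the leaves of a partition tree. Their Theorem 1 bounds the regret by $O(\tilde d\sqrt T\log T)+T$. The additive $T$ is dropped in the remark that follows it. Even the first term can be superlinear, because the effective dimension of the ReLU NTK grows polynomially with $T$ [5].

**TABLE I.** Exponent of $T$ in each bound, evaluated for the ReLU NTK, quadratic local smoothness and $d=0$.

| Method | $B=8,\ V=2$ | $B=V=8$ | $B=V\to\infty$ |
|---|---|---|---|
| 1. `Tanbr` [1, Theorem 1] | $\ge1$ | $\ge1$ | $\ge1$ |
| 2. Kernel and neural elimination [4]–[6] | $15/16$ | $15/16$ | $1$ |
| 3. UCB on all nodes of one depth | $9/11$ | $9/11$ | $1$ |
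| 4. Contextual zooming [13] (needs a global Lipschitz condition) | $2/3$ | $8/9$ | $1$ |
| 5. **This paper, upper and lower bound** | $\mathbf{3/5}$ | $\mathbf{11/15}$ | $\mathbf{3/4}$ |

Other known methods give sublinear regret, but Table I shows that they face two obstacles. *First*, kernel methods ignore the geometry of the reward near its maximum, so they pay for the dimension of the weights. *Second*, tree methods use this geometry, but the maximum moves with the mixture and they must learn each of its positions separately. This raises the following question:

*What regret is achievable when the tree assumptions and the kernel assumption are used together?*

We answer it with `Tacr`, a tree-structured audited chaining router. Our contributions are:

- **Geometry of Task Mixtures.** The weights that are $\epsilon$-optimal for some mixture are covered by the near-optimal sets of $O(\epsilon^{-(V-1)/2})$ mixtures (Lemma 1). Only half the dimension of the task simplex is therefore paid for.
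- **Adaptive Router.** A bounded kernel norm caps the cost of changing mixtures at two dimensions. `Tacr` obtains both savings without knowing $d$ or $\tilde d$. It also matches the best general kernel bound up to logarithms (Theorem 1 and Corollary 1).
- **Matching Lower Bound.** We determine the minimax exponent for the ReLU NTK with quadratic local smoothness (Theorem 2). Two tasks already force regret $\Omega(T^{3/5})$. The rate $O(\sqrt T\log T)$ in the abstract of [1] therefore cannot hold uniformly under these conditions.

## II. Related Work

***Neural and Kernel Bandits.*** Let $\Gamma_T$ be the maximum information gain, the worst-case counterpart of $\tilde d\log T$. UCB methods give $\tilde O(\Gamma_T\sqrt T)$ regret [2], including with vector rewards [7]. Auer's separation of samples into layers [3] improves this to $\tilde O(\sqrt{T\Gamma_T})$ [4]–[6]. Ma and Scarlett [8] show that this is essentially optimal over a whole RKHS ball with a fixed action set. Hu and Simchi-Levi [9] obtain minimax exponents for Sobolev kernels on state–action spaces by exploiting the fact that different states share one norm budget. The same effect appears in our bounds. Their worst-case rate is at least the kernel bandit rate on the action space, which we can beat because we also use the tree assumptions.

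***Tree-Based Bandits.*** For one fixed reward function, HOO [10] and HCT [11] achieve $\tilde O(T^{(d+1)/(d+2)})$. Shekhar and Javidi [12] give instance-dependent bounds for one RKHS function. Contextual zooming [13] pays for the dimension of the near-optimal context–action pairs, which can be $d+V-1$ here. Our halving of $V-1$ adapts Dudley's approximation of convex bodies [14].

***Regression and Chaining.*** Dimension-free $T^{3/4}$ regret for finitely many arms is due to Abe and Long [15]; see also [16]. Our router borrows sample separation from [3], algorithmic chaining from [17], randomized estimation of reward differences from [18], and the ridge potential argument from [19]. The lower bound uses hidden bumps, as in [20]. The new step is to chain through the nodes that currently survive in the tree, with a different regularizer at each scale.

## III. System Model

### A. Preliminaries

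The feasible merging weights and the task mixtures are
$$\mathcal X=\Big\{x\in[0,1]^K:\sum_kx_k=1,\ \|x\|_0\le B\Big\},\qquad \mathcal P=\Big\{\psi\in[0,1]^V:\sum_v\psi_v=1\Big\}.$$
Let $\phi$ be the feature map of a known kernel on $\mathcal X$, with $\|\phi(x)\|\le1$. The vector of mean task rewards is
$$f^*(x)=\Theta^\top\phi(x)\in\mathbb R^V,\qquad \|\Theta\|_F\le1. \tag{1}$$
This is the NTK norm condition of [1] in normalized form: if each task reward has RKHS norm at most $S$, divide the rewards by $S\sqrt V$. We set
$$\Gamma_T=\sup_{x_1,\dots,x_T}\log\det\Big(I+\sum_t\phi(x_t)\phi(x_t)^\top\Big).$$

### B. Task-Aware Online Inference

In slot $t$ the router sees $\psi_t\in\mathcal P$, chooses $x_t\in\mathcal X$, and observes $r_t=f^*(x_t)+\xi_t$. The sequence $(\psi_t)$ is arbitrary but fixed in advance, as the contexts are in [2].

Given the past and $x_t$, the law of $\xi_t$ depends only on $(t,x_t)$, and each coordinate is centered and $1$-sub-Gaussian. By convexity, $\psi^\top\xi_t$ is $1$-sub-Gaussian for every $\psi\in\mathcal P$.

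### C. Problem Formulation

Write $g_\psi=\psi^\top f^*$ and $\Delta_\psi(x)=\sup_{\mathcal X}g_\psi-g_\psi(x)\in[0,2]$. The objective is to minimize
$$R_T=\mathbb E\sum_{t=1}^T\Delta_{\psi_t}(x_t).$$

## IV. Algorithm Design

### A. Main Idea

`Tacr` has three components.

i) **Tree Descent.** In each slot it descends the tree and prunes the nodes that look poor for the current mixture.

ii) **Audited Chaining.** It estimates rewards by strongly regularized ridge regressions, one per scale. These have little noise but may be badly biased in some slots. Random measurements, called audits, keep the *total* bias small.

iii) **Budgeted Restarts.** It records an observable charge for exploration. When the charges exceed a budget, it restarts with other parameters.

### B. Tree-Structured Partitioning and Probes

***Partition Tree.*** Fix an infinite binary tree of cells. The root is $\mathcal X$, and each cell is the union of its two children. A node $u$ has a depth $|u|$ and a representative $x_u$ in its cell. We write $\phi(u)$, $g_\psi(u)$ and $\Delta_\psi(u)$ for the values at $x_u$. All ties are broken by a fixed order of the nodes.

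Let $\epsilon_h=\nu_1\rho^h$, where $\nu_1>0$ and $\rho\in(0,1)$ are the smoothness parameters of [1]. Let $\delta_h$ be known numbers such that
$$\|\phi(x)-\phi(x')\|\le\delta_h\ \text{ within each depth-}h\text{ cell},\qquad \delta_0\ge\nu_1,\qquad \delta_{h+1}\ge\rho\delta_h. \tag{2}$$
This is no restriction, since $\delta_h\equiv\max\{2,\nu_1\}$ always qualifies.

***Probes.*** Fix integers $0\le k_0\le H$, and call $k_0,\dots,H$ the *levels*. Let $u^{(k)}$ be the depth-$k$ ancestor of $u$, or $u$ itself if $|u|\le k$.

Given a set $A$ of nodes of depth at most $H$, its level-$k$ *groups* are the classes of nodes with the same $u^{(k)}$. Let $\pi_k(u)\in A$ be the first node in the group of $u$. The *probes* of $u$ are
$$v_{k_0}(u)=\phi(\pi_{k_0}(u)),\qquad v_k(u)=\phi(\pi_k(u))-\phi(\pi_{k-1}(u))\quad(k>k_0).$$
Each group has one probe, and
$$\sum_{k=k_0}^Hv_k(u)=\phi(u),\qquad \|v_k(u)\|\le2,\qquad \|v_k(u)\|\le\delta_{k-1}\quad(k>k_0). \tag{3}$$

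To *measure* a probe $\phi(u)$, play $x_u$ and set $Y=r_t$. To measure $\phi(u)-\phi(u')$, draw a fair sign $\sigma$, play $x_u$ if $\sigma=1$ and $x_{u'}$ otherwise, and set $Y=2\sigma r_t$.

In both cases the probe $v$ satisfies $\mathbb EY=\Theta^\top v$, and $\psi^\top(Y-\Theta^\top v)$ is $\sqrt8$-sub-Gaussian. In the second case this holds because the error equals $\sigma(g_\psi(u)+g_\psi(u'))+2\sigma\psi^\top\xi_t$.

### C. Design of `Tacr`

Assume $T\ge\max\{3,\nu_1^{-2}\}$. Let $\bar H=O(\log T)$ be the largest $H$ with $T\epsilon_H^2\ge1$. Put
$$\gamma=C_1\log^{3/2}T,\qquad W_H=C_2T\epsilon_H\log^8T,$$
where $C_1\ge32$ and then $C_2$ are chosen large enough in terms of $\nu_1$ and $\rho$.

***Runs.*** A *run* is indexed by $(H,k_0)$. If $k_0<H$, level $k$ has the regularizer and cap
$$\lambda_k=\Big(\frac{2\gamma\delta_k}{\rho\epsilon_H}\Big)^2,\qquad a_k=\frac{3T\epsilon_H^4}{\rho^2\delta_k^2}. \tag{4}$$
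If $k_0=H$, set $\lambda_H=4$ and $a_H=\infty$. In all cases $\lambda_k\ge4$, because $\delta_k\ge\epsilon_k$.

***Reward Prediction.*** A *stage* is a pair $(h,j)$ with $1\le j\le h\le H$. Stages are ordered lexicographically. Each stage keeps one ridge regression per level $k$, built only from the measurements $(v_i,Y_i)$ made at that stage and level in the current run:
$$\Lambda_k=\lambda_kI+\sum_iv_iv_i^\top,\qquad \hat\Theta_k=\Lambda_k^{-1}\sum_iv_iY_i^\top,\qquad \hat g(u)=\sum_{k=k_0}^H\psi_t^\top\hat\Theta_k^\top v_k(u).$$
The *width* of a level-$k$ probe $v$ is $\|v\|_{\Lambda_k^{-1}}$. Predictions and widths can be computed from kernel evaluations.

**Algorithm 1: One slot of run $(H,k_0)$**

1. Observe $\psi_t$ and set $A\leftarrow\{\text{root}\}$.
2. For $h=1,\dots,H$:
   - Let $A'$ consist of $A$ and the children of its depth-$(h-1)$ nodes.
   - **Overflow.** If $A'$ has more than $a_k$ groups at some level $k$, play a node of $A$, charge $\epsilon_h$, and end the slot. Otherwise set $A\leftarrow A'$.
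   - For $j=1,\dots,h$, using the probes of the current $A$ and the regressions of stage $(h,j)$:
     - **Exploration.** If a level-$k_0$ probe has width greater than $\epsilon_j/\gamma$, measure it, charge $\epsilon_j$, and end the slot.
     - **Audit.** With probability $\epsilon_H/\epsilon_j$, choose a uniform level and a uniform group of that level, measure its probe, and end the slot.
     - **Pruning.** Set $A\leftarrow\{u\in A:\hat g(u)\ge\max_A\hat g-\frac54\epsilon_j\}$.
3. Play a node of $A$.

***Restarts.*** `Tacr` executes the runs in the order $H=\bar H,\dots,0$ and, for each $H$, $k_0=H,\dots,0$. It moves to the next run when the total charge of the current run exceeds $W_H$. The last run never incurs a charge.

### D. Theoretical Analysis

All proofs are in the Appendix.

***Candidate Arms Upper Bound.*** We impose the tree assumptions of [1] on every mixture.

**Assumption 1 (Local smoothness).** *For every $\psi\in\mathcal P$ there is an infinite path $u_0,u_1,\dots$ from the root with $\Delta_\psi(u_h)\le\epsilon_h$ for all $h$.*

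**Assumption 2 (Near-optimality dimension).** *For every $\psi\in\mathcal P$ and every $h$, at most $C_0\rho^{-dh}$ nodes of depth $h$ satisfy $\Delta_\psi(u)\le3\epsilon_h$. Here $d\ge0$.*

The first follows from Assumption 1 of [1] by taking the cells that contain a maximizer. The second is the node-counting form of Assumption 3 of [1], whose exponent should read $-d$ as in [11]. For a symmetric dissimilarity, a covering ball contains at most one center of the disjoint inner balls of the cells.

Call $u$ *useful for $\psi$* if $\Delta_\psi(u)\le\frac52\epsilon_{|u|}$. Define
$$N_h=\max_{\psi\in\mathcal P}\#\{u:|u|\le h,\ \Delta_\psi(u)\le3\epsilon_{|u|}\},$$
$$U_h=\#\{u:|u|\le h,\ u\text{ is useful for some }\psi\in\mathcal P\}.$$

**Lemma 1.** $\ U_h\le\big(1+\sqrt{8/\epsilon_h}\big)^{V-1}N_h$.

***Regret Upper Bound.*** Our replacement for the effective dimension is
$$M_H=\min\Big\{\Gamma_T,\ \max_{0\le h\le H}\min\Big\{U_h,\ \frac{N_h\delta_h^2}{\epsilon_H^2}\Big\}\Big\}.$$

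**Theorem 1.** *Under (1) and Assumption 1, for every $H\le\bar H$ with $M_H\le T\epsilon_H^2$, the regret of* `Tacr` *satisfies*
$$R_T\le C\,T\epsilon_H\log^9T,$$
*where $C$ depends only on $\nu_1$ and $\rho$.*

**Corollary 1.** *Under the hypotheses of Theorem 1, $R_T=\tilde O\big(\sqrt{T(1+\Gamma_T)}\big)$. Suppose also that Assumption 2 holds and that $\delta_h^2=O(\epsilon_h^\tau)$ for some $\tau\in[0,2]$. Let*
$$D_0=\min\Big\{d+\frac{V-1}2,\ \frac1{\log_2(1/\rho)}\Big\},\qquad D=\max_{0\le\theta\le1}\min\{\theta D_0,\ 2+\theta(d-\tau)\}. \tag{5}$$
*Then*
$$R_T=O\big(T^{(D+1)/(D+2)}\log^{10}T\big),\qquad D\le d+\min\{(V-1)/2,\ 2\}.$$
*With $\delta_h\equiv\max\{2,\nu_1\}$, we have $R_T\le CT^{(d+3)/(d+4)}\log^{10}T$, where $C$ depends only on $\nu_1,\rho,C_0,d$.*

**Remark.** The first bound removes the additive $T$ from [1, Theorem 1] and has the square-root dependence of [4]–[6]. The other two are the new rates. The choice $\tau=0$ is always available, so they apply to every kernel, even when $\Gamma_T$ is linear in $T$. The router uses none of $d$, $C_0$, $N_h$, $U_h$ or $\Gamma_T$.

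## V. Performance Evaluation

We evaluate `Tacr` analytically, against the best possible router.

***Setting.*** Fix $K\ge B\ge2$ and let $n=B-1$. The kernel is the normalized NTK of a fully connected ReLU network with a fixed number $L\ge2$ of layers, applied to $x/\|x\|_2$.

Fix a *regular* tree. This means that depth-$h$ cells have Euclidean diameter $O(2^{-h/n})$, and each ball of radius $2^{-h/n}$ contains the representatives of $O(1)$ depth-$h$ nodes. To obtain such a tree, first separate the faces of $\mathcal X$. Then halve the coordinates cyclically in a bi-Lipschitz parametrization of each face by a cube.

Take $\rho=2^{-2/n}$. Assumption 1 then holds when the reward falls at most quadratically, with a suitable constant, away from a maximizer. A smooth maximum with $s$ flat directions and quadratic decay in the others has $d=s/2$.

**Theorem 2.** *In this setting, fix $\nu_1>0$, $V\ge1$ and $s\in\{0,\dots,n\}$. Let $d=s/2$ and $q=\min\{V-1,\ n-s\}$, and put*
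$$D=\begin{cases}\min\{q/2,\ 2q/(q+1)\},&s=0,\\ (s+\min\{q,3\})/2,&s\ge1.\end{cases}$$
*Let $R_T^*$ be the minimax regret over all mixture sequences and all rewards satisfying (1) and Assumptions 1–2, with standard Gaussian noise. If $C_0$ is a sufficiently large constant, then for all large $T$,*
$$c\,T^{\frac{D+1}{D+2}}\le R_T^*\le C\,T^{\frac{D+1}{D+2}}\log^{10}T,$$
*where $c,C>0$ do not depend on $T$.* `Tacr` *attains the upper bound for all $s$ simultaneously.*

***Effect of the Number of Tasks.*** For $s=0$ and $B\ge V$, the optimal exponents for $V=1,2,3,4$ are $\frac12,\frac35,\frac23,\frac57$. For $V\ge4$ the exponent is $(3V-2)/(4V-2)<\frac34$. For $s\ge1$, tasks beyond the fourth do not change the exponent.

## VI. Conclusion

Used together, the tree and kernel assumptions of [1] give a regret exponent that stays bounded away from $1$ for fixed $d$, however many experts and tasks there are. The exponent is optimal for the ReLU NTK with quadratic local smoothness when $2d$ is an integer. We have not shown that (5) is tight for other parameters, and we have not optimized the logarithms. Our guarantees are in expectation, for mixtures fixed in advance and independent noise. The router evaluates the kernel directly instead of training a network.

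## Appendix

### A. Proof of Lemma 1

For each node $u$ counted by $U_h$, let $\psi_u$ minimize $\psi\mapsto\Delta_\psi(u)$ over $\mathcal P$. Put $z_u=\Pi(f^*(x_u)+\psi_u)$, where $\Pi$ is the orthogonal projection onto the vectors with coordinate sum zero. By (1), these points lie in a ball of radius $2$ in dimension $V-1$.

For two such nodes $u,u'$,
$$\Delta_{\psi_{u'}}(u)-\Delta_{\psi_u}(u)=\big[\Delta_{\psi_{u'}}(u')-\Delta_{\psi_u}(u')\big]+(\psi_{u'}-\psi_u)^\top\big(f^*(x_{u'})-f^*(x_u)\big).$$
The bracket is nonpositive. The vector $\psi_{u'}-\psi_u$ is fixed by $\Pi$, and $a^\top b\le\frac14\|a+b\|^2$. Hence the right side is at most $\frac14\|z_u-z_{u'}\|^2$.

Take a maximal $\sqrt{2\epsilon_h}$-separated subset of the points $z_u$. By a volume argument it has at most $(1+\sqrt{8/\epsilon_h})^{V-1}$ elements. For each $u$, some selected $u'$ satisfies
$$\Delta_{\psi_{u'}}(u)\le\tfrac52\epsilon_{|u|}+\tfrac12\epsilon_h\le3\epsilon_{|u|}.$$
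Each selected $u'$ serves at most $N_h$ nodes in this way. ∎

### B. Proof of Theorem 1

In Appendices B–E, $C$ depends only on $\nu_1$, $\rho$ and $C_1$. Fix a run and condition on the history before it starts. We analyze its *unstopped* version, which ignores the budget and continues to slot $T$. The actual run is an initial segment of it.

When a stage $(h,j)$ prunes, its *error* is $e=\max_{u\in A}|\hat g(u)-g_{\psi_t}(u)|$, computed before pruning. The pruning is *faithful* if $e\le\epsilon_j/8$. Let $Z_t$ be the sum of the errors of the unfaithful prunings in slot $t$.

**Lemma 2.** *In slot $t$, every survivor $u$ of stage $(h,j)$ satisfies $\Delta_{\psi_t}(u)\le\frac52\epsilon_j+12Z_t$. If all prunings of the slot up to and including this one are faithful, then $\Delta_{\psi_t}(u)\le\frac52\epsilon_j$.*

**Lemma 3.** *There is an event $\mathcal E$ of probability at least $1-T^{-2}$ such that*
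$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_tZ_t\Big]\le CT\epsilon_H\log^8T.$$
*If $k_0=H$, then all $Z_t$ vanish on $\mathcal E$.*

**Lemma 4.** *If $M_H\le T\epsilon_H^2$, there is a $k_0$, not depending on the history, such that the unstopped run $(H,k_0)$ has expected total charge at most $CT\epsilon_H\log^8T$.*

We first bound the regret of an arbitrary run. Every played node belongs to the current set $A$. Lemma 2 therefore bounds the regret of a slot by:

- $C\epsilon_j+12Z_t$ if it ends at stage $(h,j)$, where for $j=1$ we use $\Delta_{\psi_t}\le2$;
- $C\epsilon_h+12Z_t$ if it overflows at depth $h$;
- $C\epsilon_H+12Z_t$ if it reaches line 3.

The charges of the actual run total at most $W_H+\nu_1$. Stage $(h,j)$ audits with probability at most $\epsilon_H/\epsilon_j$ per slot, so the expected sum of $\epsilon_j$ over audits is at most $H^2T\epsilon_H$. Outside $\mathcal E$ the regret is at most $2T$. By Lemma 3, every run with parameter $H$ thus has conditional expected regret at most $CW_H$.

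Now let $M_H\le T\epsilon_H^2$. The same inequality holds for every $H'\le H$, because $M_H$ is nondecreasing in $H$. Take $C_2$ large. By Lemma 4 and Markov's inequality, each such $H'$ has a run that exceeds its budget with conditional probability at most $\rho/2$. So `Tacr` reaches the parameter $H-i$ with probability at most $(\rho/2)^i$.

There are at most $\bar H+1$ runs for each parameter, and $W_{H-i}=\rho^{-i}W_H$. Therefore
$$R_T\le C(\bar H+1)\Big(\sum_{H'\ge H}W_{H'}+\sum_{i=1}^H(\rho/2)^iW_{H-i}\Big)\le CW_H\log T.\qquad∎$$

### C. Proof of Lemma 2

Write $\Delta=\Delta_{\psi_t}$, and let $\Delta_{\min}$ be the minimum of $\Delta$ on $A$ just before a pruning with error $e$. Every survivor satisfies
$$\Delta(u)\le\Delta_{\min}+\tfrac54\epsilon_j+2e. \tag{6}$$

If the node $u_h$ of Assumption 1 is in $A$ and the pruning is faithful, then
$$\hat g(u_h)\ge\max_A\hat g-\epsilon_h-\tfrac14\epsilon_j\ge\max_A\hat g-\tfrac54\epsilon_j,$$
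so $u_h$ survives. By induction, $u_h\in A$ and $\Delta_{\min}\le\epsilon_h$ at every stage up to and including the first unfaithful one. With (6), this proves the second claim.

At the first unfaithful pruning, $\Delta_{\min}\le\epsilon_h\le\epsilon_j<8Z_t$. From then on, adding children cannot increase $\Delta_{\min}$, and a faithful pruning keeps the best node. An unfaithful pruning keeps the maximizer of $\hat g$, so it increases $\Delta_{\min}$ by at most $2e$.

Thus $\Delta_{\min}\le\max\{\epsilon_h,10Z_t\}$ at every stage. Since also $2e\le\max\{\epsilon_j/4,2Z_t\}$, inequality (6) gives the first claim. ∎

### D. Proof of Lemma 3

For a level-$k$ probe $v$, the ridge formula gives
$$\psi_t^\top(\hat\Theta_k-\Theta)^\top v=\sum_i(v^\top\Lambda_k^{-1}v_i)\,\psi_t^\top(Y_i-\Theta^\top v_i)\;-\;\lambda_k\psi_t^\top\Theta^\top\Lambda_k^{-1}v.$$
We call the two terms the noise and the bias.

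***Noise.*** Whenever stage $(h,j)$ passes the exploration test, all its probes have width at most $\epsilon_j/\gamma$. At level $k_0$ this is the test itself. At a level $k>k_0$, (2)–(4) bound the width by $\delta_{k-1}/\sqrt{\lambda_k}\le\epsilon_H/(2\gamma)$.

Generate signs and reward noise from independent seeds, one for each stage and slot. Fix a stage. Condition on the seeds of all earlier stages and on all random numbers used to select audits.

The slots that reach this stage, and their sets $A$, are now deterministic. The probes it measures are also deterministic, because they are chosen using widths and audit coins only. Its measurement errors are therefore independent.

Since $\sum_i(v^\top\Lambda_k^{-1}v_i)^2\le\|v\|_{\Lambda_k^{-1}}^2$, the noise of a probe used in a pruning exceeds $\epsilon_j/(16(H+1))$ in absolute value with probability at most
$$2\exp\big(-\gamma^2/(4096(H+1)^2)\big).$$
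There are at most $TH^2(H+1)2^{H+1}$ combinations of slot, stage, level and group, and $H=O(\log T)$. For $C_1$ large, a union bound gives an event $\mathcal E$ of probability at least $1-T^{-2}$ on which the total noise in every $\hat g(u)$ used for pruning is at most $\epsilon_j/16$.

***Bias when $k_0=H$.*** By Cauchy–Schwarz, the bias is at most $\sqrt{\lambda_H}\|v\|_{\Lambda_H^{-1}}\le2\epsilon_j/\gamma\le\epsilon_j/16$ in absolute value. All prunings are therefore faithful on $\mathcal E$.

***Bias when $k_0<H$.*** Fix a stage $(h,j)$ and a level $k$. The absolute bias of $v$ is at most $\beta(v)=\lambda_k\|\Theta^\top\Lambda_k^{-1}v\|$.

The nonnegative potential $\lambda_k^2\operatorname{tr}(\Theta^\top\Lambda_k^{-1}\Theta)$ starts at no more than $\lambda_k$. By the Sherman–Morrison formula, measuring $v$ decreases it by
$$\frac{\beta(v)^2}{1+\|v\|^2_{\Lambda_k^{-1}}}\ge\frac{\beta(v)^2}2,$$
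where we used $\|v\|^2\le4\le\lambda_k$. So the sum of $\beta(v)^2$ over all measurements is at most $2\lambda_k$.

Let $\beta_{t,k}$ be the largest $\beta(v)$ among the level-$k$ probes if slot $t$ reaches the audit step of this stage, and $0$ otherwise. Given everything that precedes this step, the maximizing probe is measured with probability at least $\epsilon_H/(\epsilon_j(H+1)a_k)$. Hence
$$\mathbb E\sum_t\beta_{t,k}^2\le\frac{2\lambda_ka_k(H+1)\epsilon_j}{\epsilon_H}=24\rho^{-4}\gamma^2(H+1)T\epsilon_H\epsilon_j. \tag{7}$$

Put $b_t=\sum_k\beta_{t,k}$. On $\mathcal E$, the error of the stage satisfies $e\le\epsilon_j/16+b_t$. An unfaithful pruning thus has $b_t>\epsilon_j/16$, and so
$$e\le2b_t\le\frac{32b_t^2}{\epsilon_j}\le\frac{32(H+1)}{\epsilon_j}\sum_k\beta_{t,k}^2.$$
Summing (7) over levels and stages gives the bound $C(H+1)^5\gamma^2T\epsilon_H\le CT\epsilon_H\log^8T$. ∎

### E. Proof of Lemma 4

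We use two observations.

*Ancestors.* Suppose that all prunings of slot $t$ at depths up to $h'$ have been completed and are faithful. Let $u$ belong to $A$ or $A'$ at any later point of the slot. Then every node of depth at most $h'$ on the path from the root to $u$ is useful for $\psi_t$. Indeed, the root is useful by Assumption 1, and such a node of depth $i\ge1$ survived stage $(i,i)$, so Lemma 2 applies.

*Counting explorations.* Let $v_1,\dots,v_m$ be any subsequence of the probes explored at stage $(h,j)$, and put $\lambda=\lambda_{k_0}$. Omitting the other measurements only increases widths. Since $y\le2\log(1+y)$ on $[0,1]$, the determinant identity gives
$$m\,\epsilon_j^2/\gamma^2\le2\log\det\Big(I+\lambda^{-1}\sum_iv_iv_i^\top\Big). \tag{8}$$
Suppose all $v_i$ lie within distance $\delta$ of a subspace of dimension at most $U$. Fischer's inequality, applied to this subspace and its complement, gives
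$$\log\det\Big(I+\lambda^{-1}\sum_iv_iv_i^\top\Big)\le U\log(1+T)+m\delta^2/\lambda. \tag{9}$$

The complement of $\mathcal E$ contributes at most $\nu_1/T$ to the expected charge, so we work on $\mathcal E$.

***Case 1: $\min\{\Gamma_T,U_H\}\le T\epsilon_H^2$.*** Take $k_0=H$. There is no overflow, and all prunings are faithful. Every explored node is useful or is the child of a useful node, so at most $3U_H$ distinct nodes are explored.

The log-determinant in (8) is thus at most $\min\{\Gamma_T,3U_H\log(1+T)\}$. Each stage charges at most $C\gamma^2T\epsilon_H\log T$, and there are at most $H^2$ stages.

***Case 2: $\min\{\Gamma_T,U_H\}>T\epsilon_H^2$.*** Let $k_0<H$ be the largest index with $U_{k_0}\le T\epsilon_H^2$. It exists because $U_0=1$. The hypothesis on $M_H$ gives $N_k\delta_k^2\le T\epsilon_H^4$ for $k_0<k\le H$. Also $N_{k_0}\delta_{k_0}^2\le\rho^{-2}N_{k_0+1}\delta_{k_0+1}^2$ by (2). Hence $3N_k\le a_k$ at every level.

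Consider an overflow at depth $h$. Suppose all earlier prunings in the slot were faithful. Then for $u\in A'$, the node $u^{(k)}$ would be useful for $\psi_t$ or the child of such a node. There would be at most $3N_k\le a_k$ groups at each level $k$, a contradiction. So some earlier pruning was unfaithful, and the charge satisfies $\epsilon_h\le8Z_t$.

An exploration at stage $(h,j)$ with $Z_t>\epsilon_j/8$ also charges at most $8Z_t$. Lemma 3 bounds the expected total of these two kinds of charges.

It remains to count the explorations at $(h,j)$ with $Z_t\le\epsilon_j/8$. In these slots, all prunings at depths up to $j-1$ are faithful. Let $k=\min\{j-1,k_0\}$. For the explored node $u$, the node $u^{(k)}$ is useful. So $\phi(u)$ lies within $\delta_k$ of the span of the features of the $U_k\le T\epsilon_H^2$ useful nodes of depth at most $k$.

By (2), $\delta_k/\delta_{k_0}\le\rho^{k-k_0}\le\epsilon_{j-1}/\epsilon_H$. With (4), this gives
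$$\delta_k^2/\lambda_{k_0}\le\epsilon_j^2/(4\gamma^2).$$
Now (8) and (9) yield $m\le4\gamma^2T\epsilon_H^2\log(1+T)/\epsilon_j^2$. These explorations charge at most $C\gamma^2T\epsilon_H\log T$ per stage. Summing over the stages proves the lemma. ∎

### F. Proof of Corollary 1

For the first bound, take the largest $H$ with $T\epsilon_H^2\ge1+\Gamma_T$. Then $T\epsilon_H\le\rho^{-1}\sqrt{T(1+\Gamma_T)}$. Here and below, if no suitable $H$ exists, the trivial bound $R_T\le2T$ suffices.

Assumption 2 gives $N_h=O((h+1)\epsilon_h^{-d})$. Lemma 1 and $U_h\le2^{h+1}$ then give $U_h=O((h+1)\epsilon_h^{-D_0})$. Writing $h=\theta H$, we obtain $M_H=O(\epsilon_H^{-D}\log T)$ for $H\le\bar H$. Theorem 1 therefore applies with $\epsilon_H$ of order $(\log T/T)^{1/(D+2)}$. The inequality $D\le\min\{D_0,d+2\}$ is immediate from (5).

For the last claim, use only $M_H\le\max\{2,\nu_1\}^2N_H/\epsilon_H^2$. ∎

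### G. Proof of Theorem 2

Constants here may depend on all fixed parameters, but not on $T$.

***Kernel Facts.*** The normalized NTK has the form $\kappa(\langle\bar x,\bar x'\rangle)$, where $\bar x=x/\|x\|_2$ and $\kappa(1)=1$. We use two published properties [21], [22]:

- $1-\kappa(1-t)\le C\sqrt t$ for $t\in[0,2]$.
- The eigenvalue of $\kappa$ on spherical harmonics of even degree $l$ on $\mathbb S^{K-1}$ is at least $c(1+l)^{-K}$.

The second is stated there asymptotically. The remaining even eigenvalues are positive because $\kappa$ has nonnegative Taylor coefficients, and infinitely many of the even ones are positive.

The map $x\mapsto\bar x$ is a diffeomorphism from the hyperplane $E=\{\sum_kx_k=1\}$ onto an open hemisphere. Let $F$ be smooth and supported in a fixed compact subset of $E$. Transferring $F$ to the hemisphere and extending it evenly gives
$$\|F|_{\mathcal X}\|_{\mathrm{RKHS}}\le C\|F\|_{H^{K/2}(E)}, \tag{10}$$
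where the right side is the Sobolev norm.

***Upper Bound.*** The first property allows $\delta_h=C2^{-h/(2n)}$ in (2), so $\tau=\frac12$. Also $D_0=(s+q)/2$. Formula (5) becomes
$$D=\max_{0\le\theta\le1}\min\Big\{\frac{\theta(s+q)}2,\ 2+\frac{\theta(s-1)}2\Big\}. \tag{11}$$
The maximum is attained at $\theta=1$, unless $s=0$ and $q>3$, when it is attained at $\theta=4/(q+1)$. This gives the stated $D$, and Corollary 1 applies.

***Hard Instances.*** Let $\epsilon=T^{-1/(D+2)}$ and $w=\epsilon^{\theta/2}$, where $\theta$ attains (11). Then
$$\epsilon\le w^2\le1,\qquad w^{-s}\min\{w^{-q},\,w/\epsilon^2\}=\epsilon^{-D}. \tag{12}$$

Choose two interior points of the face spanned by the first $B$ experts. Around each, take affine coordinates $(y,z,z')\in\mathbb R^{n-s}\times\mathbb R^s\times\mathbb R^{K-B}$ on $E$, with the face lying in $z'=0$. Scale them so that the two *patches* $\{|y|,|z|,|z'|\le4\}$ are disjoint and the first $B$ weights are positive on both. The patches then meet $\mathcal X$ exactly in $z'=0$.

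Let $p(\psi)=(\psi_1,\dots,\psi_q,0,\dots,0)\in\mathbb R^{n-s}$. Since $q\le V-1$, we can choose mixtures $\psi^1,\dots,\psi^m$ whose images $p_i=p(\psi^i)$ are $2w$-separated, with
$$m\asymp\min\{w^{-q},\,w/\epsilon^2\}.$$
Also choose a $2w$-separated set of order $w^{-s}$ points $z$ in the unit ball of $\mathbb R^s$.

The *sites* of mixture $i$ are the open balls of radius $w$ centered at the points $(p_i,z,0)$, in both patches. All sites are disjoint. Each mixture has $Q\ge2$ sites, and $mQ\asymp\epsilon^{-D}$ by (12).

Fix a smooth function $\omega$ supported in the open unit ball, with $0\le\omega\le\omega(0)=\omega_0\in(0,1]$ and $\|\nabla^2\omega\|\le1$. Independently for each $i$, select one of its sites uniformly at random. Let $b$ be the sum of the bumps $\epsilon\,\omega((\cdot-\text{center})/w)$ over the selected sites. By (12), $\|\nabla^2b\|\le1$.

Let $\chi$ be a smooth $[0,1]$-valued cutoff equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. For a small constant $\eta>0$, define on each patch
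$$g_\psi=\eta\,\chi(|y|)\chi(|z|)\chi(|z'|)\,G_\psi,\qquad G_\psi=25-|y|^2+2p(\psi)^\top y+b,$$
and set $g_\psi=0$ elsewhere. Note that $1\le G_\psi\le27$ on the patches. Since $g_\psi$ is affine in $\psi$, it equals $\psi^\top f^*$ for $f^*_v=g_{e_v}$.

***Norm Condition.*** The bumps have disjoint supports and lie where the cutoffs equal $1$. By interpolation,
$$\|b\|_{H^{K/2}}^2\le C\|b\|_{L^2}\|b\|_{H^K}\le Cm\epsilon^2w^{K-1}w^{-K}\le C.$$
The rest of $f_v^*/\eta$ is a fixed smooth function. So (10) gives (1) for small $\eta$.

***Assumption 1.*** On the affine hull of the face, $g_\psi$ has Hessian at most $C\eta$ in norm and zero gradient at a maximizer $x^*$. Points of $\mathcal X$ outside the face are at a distance bounded below from the patches, and they have gap at most $27\eta$.

Thus $\Delta_\psi(x)\le C\eta|x-x^*|^2$ on $\mathcal X$. Along a path of cells containing $x^*$, the gaps are at most $C\eta2^{-2h/n}\le\epsilon_h$ for small $\eta$.

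***Assumption 2.*** Write $p=p(\psi)$ and restrict to $z'=0$. We have
$$G_\psi=25+|p|^2-|y-p|^2+b, \tag{13}$$
so $\max g_\psi\ge\eta(25+|p|^2)$. A point with gap below $\eta$ must therefore lie in a patch and satisfy $|y|<3$ and $\chi(|z|)\ge\frac12$.

Moreover, $\nabla^2_{yy}G_\psi\preceq-I$ and $\|\nabla^2_{yz}G_\psi\|\le1$. In each patch, the maximizer $y^*(z)$ of $G_\psi(\cdot,z)$ is thus $1$-Lipschitz in $z$, and $|y^*(z)|\le2$ by (13). Comparing $(y,z)$ with $(y^*(z),z)$ shows that a point with gap below $\eta$ satisfies
$$\Delta_\psi(y,z)\ge\tfrac\eta4|y-y^*(z)|^2.$$

When $3\epsilon_h<\eta$, the $3\epsilon_h$-optimal set therefore lies within $O(2^{-h/n})$ of two bounded $s$-dimensional Lipschitz graphs. By regularity it contains the representatives of $O(2^{hs/n})=O(\rho^{-dh})$ depth-$h$ nodes. The finitely many other depths are covered by increasing $C_0$, which is chosen after $\eta$.

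***Regret.*** For large $T$ we have $m\le T$. Present each $\psi^i$ for a block of $\ell=\lfloor T/m\rfloor$ slots, and consider only these $m\ell\ge T/2$ slots.

In block $i$, the optimal value is $\eta(25+|p_i|^2+\omega_0\epsilon)$. In a site of another mixture, $|y-p_i|^2\ge w^2\ge\epsilon\ge b$. By (13), every play outside the selected site of $i$ has regret at least $\eta\omega_0\epsilon$.

Fix $i$ and condition on the selected sites of the other mixtures. Stop the history after the $8\ell$-th play in the sites of $i$, counting plays from all blocks, or at slot $m\ell$ if that comes first. Let $X_J\le\ell$ be the number of block-$i$ plays at site $J$ of mixture $i$ in this stopped history.

Let $P_J$ be the law of the stopped history when $J$ is selected, and $P_0$ its law when the bump of $i$ is deleted. The Gaussian chain rule gives
$$\sum_J\mathbb E_0X_J\le\ell,\qquad \sum_J\mathrm{KL}(P_0\|P_J)\le4\ell V\eta^2\epsilon^2.$$
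By Pinsker's and Jensen's inequalities,
$$\frac1Q\sum_J\mathbb E_JX_J\le\frac\ell Q+\ell\sqrt{\frac{2\ell V\eta^2\epsilon^2}Q}\le\frac58\,\ell.$$
The last step holds for small $\eta$, because $\ell\epsilon^2/Q\le\epsilon^{-D}/(mQ)\le C$.

The sites of at most $m/8$ mixtures receive more than $8\ell$ plays. Stopping therefore omits at most $m\ell/8$ plays at the correct site. The expected number of plays at the correct site is thus at most $\frac34m\ell$, and the average regret over the instances is at least
$$\tfrac14m\ell\,\eta\omega_0\epsilon\ge\tfrac18\eta\omega_0\,T^{(D+1)/(D+2)}.\qquad∎$$
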